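\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Zero Duality Gap in Ride-Hailing Matching and Relocation:\\ A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theoretical result of Gao, Lin, He, and Tang (2023): in their stylized networks, the strategic-layer model of matching and relocation has no Lagrangian duality gap. The original proof establishes a Lipschitz bound on a value function and then runs a backward induction with two cases. We instead drop the full-matching requirement and choose an optimal plan that serves its passengers as early as possible. One exchange of flow, confined to two consecutive intervals, shows that this plan is fully matched. The proof holds for any number of nodes and intervals and for arbitrary demand. It also shows that two linear programs deliver an optimal solution of the mixed-integer model.
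\end{abstract}

\section{Introduction}

A ride-hailing platform shapes its future supply whenever it matches a vehicle to a passenger or relocates an empty one. Serving a passenger now may take a vehicle away from the place where it is needed next. A farsighted planner may therefore wish to refuse a request even though a vehicle is available. A platform that forbids such refusals must, in every zone and interval, serve the minimum of supply and demand. This \emph{full-matching} requirement makes the planning problem nonconvex.

\citet{gao2023} impose the requirement in their strategic-layer model (SLM), encode it with binary variables, and solve the resulting program by Lagrangian relaxation (LR). Their Proposition~1 states that the duality gap vanishes in a stylized case with unit travel times, free relocation, and passengers who wait for only one interval. The difficulty is to show that full matching costs nothing in that case. This note makes two contributions.

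\begin{enumerate}
\item We prove the proposition at full strength by one extremal choice and one exchange of flow. The argument uses no value functions, no Lipschitz estimate, and no induction. The only outside fact it needs is that a linear function attains its maximum on a nonempty compact set.

\item We identify an optimal solution of SLM explicitly. It is obtained by solving the relaxed problem at zero multipliers and breaking ties in favor of early service.
\end{enumerate}

Section~\ref{literature} discusses earlier work and the origin of the ideas used here. Section~\ref{strategic} sets out the model and states the result, and Section~\ref{conclusion} concludes. Appendix~\ref{proof} contains the complete proof.

\section{Literature Review}
\label{literature}

Constraints that force available vehicles to serve waiting customers have been relaxed without loss in several fleet models. \citet[Lemma~2]{braverman2019} removed such a complementarity constraint from a steady-state fluid model by adjusting an optimal solution of the relaxed program. In vehicle sharing, conditions that compare lost-sales penalties with repositioning costs serve a similar purpose \citep{he2020,jiang2025}. In particular, \citet{jiang2025} encoded the minimum of supply and demand with binary variables and reduced the resulting offline problem to a linear program under such a condition.

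A preference for early service has also been used in dispatching. \citet{kim2020} maximized the number of served requests, with a secondary cost that grows linearly in the time of service. Their Theorem~2 shows, by an analysis of augmenting paths, that under free repositioning the computed solution serves as many requests as possible in the current step. Our tie-breaking rule is equivalent to their secondary cost. Their theorem does not cover SLM, because a vehicle leaves their planning network once it serves a request. In SLM it reappears at the passenger's destination and can serve again.

The closest work is the original proof of \citet[Appendix~B.1]{gao2023}, which is the only earlier proof of the proposition known to us. It defines one value function with full matching and another without it. It first shows that the latter changes by at most half the $\ell_1$ distance between two distributions of the fleet. It then proves the two functions equal by backward induction. Each step enlarges the matching at all nodes, rebuilds the relocation decision, and treats two cases according to the signs of the remaining imbalances.

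We retain two ideas from that proof. It is enough to consider zero multipliers, and a displaced vehicle can rejoin its route by one empty trip while losing at most one passenger. Exchanging parts of an extremal solution is also a classical technique, familiar from scheduling \citep{smith1956}. The observation of this note is that, for the earliest optimal plan, a single such empty trip already gives a contradiction. There is then no need to compare two distributions of the fleet.

\section{The Strategic Layer}
\label{strategic}

\subsection{Decision-making Model}

Let $\mathcal R$ be a set of $\bar n$ nodes, and number the planning intervals $t=1,\dots,T$. The \emph{stylized case} of \citet{gao2023} makes the following assumptions.
\begin{itemize}
\item Every trip, occupied or empty, takes one interval.
\item The weights on relocation and on regional imbalance are zero, so the objective counts completed trips.
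\item A request that is not served in its own interval is lost.
\item The fleet is deterministic.
\end{itemize}

Let $d^t_{i,j}\ge0$ be the demand from $i$ to $j$ in interval $t$. Let $s_{t,i}\ge0$ be the number of vehicles that first become available at $i$ in interval $t$. A fixed fleet has $s_{t,i}=0$ for $t>1$, but we do not require this. As in the original proof, vehicles do not leave the system. Appendix~\ref{dropping} shows that known dropping rates can be allowed as well.

The real variables $M^t_{i,j}$ and $E^t_{i,j}$ are the occupied and empty flows from $i$ to $j$ in interval $t$. Vehicles that wait at $i$ are counted in $E^t_{i,i}$. With $M^0=E^0=0$, the supply, demand, and served demand at node $i$ are
\[
N^s_{t,i}=s_{t,i}+\sum_{h}\bigl(M^{t-1}_{h,i}+E^{t-1}_{h,i}\bigr),
\qquad N^d_{t,i}=\sum_j d^t_{i,j},
\qquad F_{t,i}=\sum_j M^t_{i,j}.
\]
In the stylized case, SLM reads
\begin{align}
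Z=\max_{M,E}\quad & \Phi:=\sum_{t,i}F_{t,i} \nonumber\\
\text{s.t.}\quad & \sum_j\bigl(M^t_{i,j}+E^t_{i,j}\bigr)=N^s_{t,i} && \forall t,i, \label{balance}\\
& 0\le M^t_{i,j}\le d^t_{i,j},\qquad E^t_{i,j}\ge0 && \forall t,i,j, \label{bounds}\\
& F_{t,i}=\min\bigl(N^d_{t,i},N^s_{t,i}\bigr) && \forall t,i. \label{full}
\end{align}
Constraint~\eqref{balance} conserves vehicles, constraint~\eqref{bounds} limits service to the existing demand, and constraint~\eqref{full} is full matching. Appendix~\ref{nomenclature} relates this form to the original notation.

A pair $(M,E)$ satisfying \eqref{balance} and \eqref{bounds} is called a \emph{plan}, and $\mathcal P$ denotes the set of plans. Every plan has $F_{t,i}\le\min(N^d_{t,i},N^s_{t,i})$.

\subsection{Solution Approach}

\citet{gao2023} linearize \eqref{full} with binary variables satisfying $A^d_{t,i}+A^s_{t,i}=1$. Write $\mathcal A$ for the set of such binary vectors, and let the large constant $\tilde M$ be at least the total fleet size and every $N^d_{t,i}$. A plan satisfies \eqref{full} exactly when some $A\in\mathcal A$ gives
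\begin{equation}
g^c_{t,i}:=F_{t,i}-N^c_{t,i}+\tilde M\bigl(1-A^c_{t,i}\bigr)\ge0
\qquad \forall t,i,\quad c\in\{d,s\}. \label{bigM}
\end{equation}
Indeed, the inequality holds automatically when $A^c_{t,i}=0$, and it is equivalent to $F_{t,i}=N^c_{t,i}$ when $A^c_{t,i}=1$.

The LR method moves \eqref{bigM} into the objective with multipliers $\lambda\ge0$:
\[
V(\lambda)=\max_{(M,E)\in\mathcal P,\ A\in\mathcal A}
\Bigl\{\Phi+\sum_{t,i,c}\lambda^c_{t,i}\,g^c_{t,i}\Bigr\}.
\]
The Lagrangian dual of SLM is the problem of minimizing $V(\lambda)$ over $\lambda\ge0$.

\subsection{Theoretical Performance of the Lagrangian Relaxation}

The following result is proved in Appendix~\ref{proof}.

\begin{proposition}[\citealp{gao2023}]
\label{main}
In the stylized case with any number $\bar n$ of nodes, SLM and its Lagrangian dual have equal optimal values. More precisely,
\[
\min_{\lambda\ge0}V(\lambda)=V(0)=Z.
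\]
\end{proposition}

The reason can be seen by following one vehicle. Suppose it leaves node $i$ empty while a passenger waits there. It could carry that passenger instead, and use the next interval to drive empty to wherever its old route would have taken it by then. It gains one trip now and loses at most one trip in the next interval. An optimal plan that serves passengers as early as possible thus contains no such vehicle.

The proof also gives an exact algorithm. One linear program maximizes $\Phi$ over $\mathcal P$, and a second maximizes $\sum_{t,i}(T+1-t)F_{t,i}$ over the optimal solutions of the first. By Lemma~\ref{exchange}, every optimal solution of the second program solves SLM. The stylized case therefore needs neither multiplier updates nor a primal heuristic. Appendix~\ref{toy} shows that the first program alone is not enough.

\section{Conclusion}
\label{conclusion}

This note derives the zero duality gap of the stylized strategic-layer model from one fact: an earliest optimal plan is fully matched. The exchange behind it shows the role of the assumptions. Unit travel times and free relocation let a vehicle rejoin its route in one step. Equal rewards let the trip gained pay for the trip lost. The absence of a backlog keeps later demand unchanged. Future work could examine whether longer exchanges give useful bounds on the gap when travel times differ.

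\appendix

\section{Nomenclature}
\label{nomenclature}

The table expresses our notation in that of \citet{gao2023}, with $\alpha=\beta=0$, $a[ij]=1$, $\mu^d_t=1$, and $\mu^s_t=0$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabularx}{\textwidth}{lX}
\hline
\textbf{This note} & \textbf{Original formulation}\\
\hline
$1,\dots,T$ & The planning intervals $k,\dots,k+p-1$\\
$d^t_{i,j}$ & $\widehat N^d_{t,i}\,b^t_{i\to j}$, plus $l^d_{(k-1),i,j}$ in the first interval\\
$s_{t,i}$ & $\widehat N^s_{t,i}+\check e^s_{t,i}+\check o^s_{t,i}$, plus $l^s_{(k-1),i}$ in the first interval\\
$E^t_{i,i}$ & The original $E^t_{i,i}$ plus the waiting vehicles $L^s_{t,i}-\sum_jE^t_{i,j}$\\
$M,F,N^s,N^d,A$; $E^t_{i,j}$ for $i\ne j$ & Unchanged\\
\hline
\end{tabularx}
\end{center}

The original slack variables are recovered as $L^s_{t,i}=N^s_{t,i}-F_{t,i}$ and $L^d_{t,i,j}=d^t_{i,j}-M^t_{i,j}$. The imbalance variables $D_{t,i}$ have weight zero and are constrained only from below, so they can be omitted. These substitutions change neither $Z$ nor $V(\lambda)$.

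\section{Proof}
\label{proof}

\subsection{Proof of Proposition~\ref{main}}

The set $\mathcal P$ is nonempty, since all vehicles may wait. It is compact, since it is closed and no flow exceeds the total fleet size. Hence, among the plans that maximize $\Phi$, there is one that maximizes
\[
\Psi=\sum_{t,i}(T+1-t)\,F_{t,i}.
\]
Call it an \emph{earliest optimal plan}.

\begin{lemma}
\label{exchange}
Every earliest optimal plan satisfies \eqref{full}.
\end{lemma}

\begin{proof}
Suppose that $F_{t,i}<\min(N^d_{t,i},N^s_{t,i})$. Then $M^t_{i,j}<d^t_{i,j}$ for some $j$, and $E^t_{i,h}>0$ for some $h$. If $t<T$, then $N^s_{t+1,h}\ge E^t_{i,h}>0$, so by \eqref{balance} there are a node $\ell$ and a positive variable $X\in\{M^{t+1}_{h,\ell},E^{t+1}_{h,\ell}\}$. For a small $\varepsilon>0$,
\[
\text{move $\varepsilon$ from $E^t_{i,h}$ to $M^t_{i,j}$}
\qquad\text{and, if $t<T$,}\qquad
\text{move $\varepsilon$ from $X$ to $E^{t+1}_{j,\ell}$.}
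\]
This shifts flow from the route $i\to h\to\ell$ to the route $i\to j\to\ell$, both cut off at the end of the horizon. It therefore preserves \eqref{balance}, whether or not the nodes are distinct. It preserves \eqref{bounds} because only positive variables decrease, and the only occupied flow that increases is below its bound.

The new plan serves $\varepsilon$ more trips in interval $t$, at most $\varepsilon$ fewer in interval $t+1$, and the same number in all other intervals. Thus $\Phi$ does not decrease, while $\Psi$ increases by at least $\varepsilon$. This contradicts the choice of the plan.
\end{proof}

We now deduce the proposition. For every $\lambda\ge0$, evaluating the Lagrangian at an optimal solution of SLM, with $A$ chosen to satisfy \eqref{bigM}, gives $V(\lambda)\ge Z$. By Lemma~\ref{exchange}, some maximizer of $\Phi$ over $\mathcal P$ is feasible for SLM. Therefore
\begin{equation}
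Z\ \le\ \inf_{\lambda\ge0}V(\lambda)\ \le\ V(0)\ =\ \max_{\mathcal P}\Phi\ \le\ Z,
\label{chain}
\end{equation}
and equality holds throughout. \hfill$\square$

\section{Additional Illustration}

\subsection{Toy Example for the Tie-breaking Rule}
\label{toy}

Take two nodes $a,b$, two intervals, and one vehicle starting at $a$. There is one request $a\to b$ in the first interval and one request $a\to a$ in the second. If a flow $x$ serves the first request, at most $1-x$ can serve the second, so $\max_{\mathcal P}\Phi=1$. Waiting at $a$ and then serving the second request attains this value but violates \eqref{full}. Among the optimal plans, $\Psi=2x+(1-x)$. The tie-breaking rule thus selects $x=1$, which is fully matched.

\subsection{Known Dropping Rates of Vehicles}
\label{dropping}

In the general model of \citet{gao2023}, a fraction $\mu^s_t$ of the vehicles that are neither matched nor relocated leaves the system. Proposition~\ref{main} remains true if a deterministic fleet is understood to allow any known rates $\mu^s_t\in[0,1]$.

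Every plan is feasible for that model without \eqref{full}: its flow $E^t_{i,i}$ can be read as a relocation from $i$ to itself, which the model permits, and then no vehicle leaves. Conversely, a solution with departures becomes a plan with the same $M$ if each departing vehicle instead waits at its node until the horizon ends. Hence $V(0)=\max_{\mathcal P}\Phi$ still holds, and an earliest optimal plan is still feasible for SLM. The chain \eqref{chain} applies unchanged.

\end{document}
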